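# How Much Can a Deep Rainbow Network Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian rainbow network, the weight covariance of each layer may depend on the weights of the earlier layers. We ask how well the best such choice preserves the input. For a non-linear network of width $p$ and depth $L$, we determine the optimal explained variance up to a factor $1+O(\log L/L)$. The answer is a water-filling formula in one parameter $\tau$, the sum over layers of the ratio of non-linear to linear variance of the activation. For isotropic linear targets in dimension at least $p$, it equals $p(1-\delta)e^{-\delta}$, where $\delta^2=\tau(1-\delta)$. With a fixed activation this decays like $1/L$, whereas every deterministic choice of covariances gives exponential decay. Near-optimal networks must compress their features to a white signal of an explicit rank. We also find the optimal test error of ridge regression at finite sample ratio, and extend the $1/L$ law to polynomially growing depth.

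## 1 Introduction

A deep network can only use the information that survives its layers. When the weights are random, little survives. In the proportional regime, each non-linear layer acts as a linear map followed by fresh noise [3, 4, 6], and the noise eventually drowns the input.

Trained weights behave differently. Guth, Ménard, Rochette and Mallat [2] modelled them as random matrices whose covariances are aligned with the preceding layers, and observed that the learned covariances have low rank. Schröder, Dmitriev, Cui and Loureiro [1] formalised a Gaussian rainbow ensemble in which each covariance is an arbitrary bounded function of the earlier weights. They computed the test error of ridge regression in terms of the covariance of the features.

That analysis takes the weight covariances as given. But the definition also describes a control problem: a designer observes the layers drawn so far and chooses the distribution of the next one. *What is the best Gaussian rainbow network, and how much is gained by looking at the earlier weights?*

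Our **main contributions** are the following.

- We bound the performance of every rainbow network in the ensemble, and give an explicit one that attains the bound up to a factor $1+O(\log L/L)$ (Theorem 3.1). Without dependence on the earlier weights, the performance is exponentially worse (Proposition 3.3).
- We show that low rank is forced. Even for an isotropic target, almost every layer of a deep near-optimal network receives a nearly white signal of a prescribed rank (Theorem 3.2).
- We solve the corresponding problem for ridge regression with proportionally many samples (Theorem 4.1).
- Our upper bound is non-asymptotic and holds for any data distribution. For tanh, it is attained up to depth $p^{1/10}$ (Theorem 5.1).

All results concern the non-linear network itself. They do not assume the linearization conjecture of [1].

### Related works

**Deep random features.** Spectra and learning curves for independent, unstructured layers were obtained in [3, 4, 5], and Bayes-optimal errors in [6, 7]. The closest work on the effect of structure is [8]. It treats linear networks with deterministic covariances, and finds that structure beyond the first layer is generally harmful. A spectral training rule that produces low-rank rainbow networks is studied in [9, 10]. We know of no earlier optimisation over all adapted covariances.

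**Signal propagation.** Depth scales for independent weights were identified in [11]. Shaping the activation [12, 13] weakens the non-linearity as the depth grows, and corresponds to our regime of bounded $\tau$. Our figure of merit is a feedforward analogue of memory capacity [14]. Trading width for memory lifetime is a theme of [15].

**Relay channels.** After linearization, a rainbow network resembles a multi-hop amplify-and-forward channel. Such channels were analysed with scalar gains in [17], and with noiseless relays and precoders based on channel statistics in [18]. Our Lemma A.2 is a finite-dimensional inequality version of the Tse–Hanly equation [16]. Our optimal network uses the classical decorrelating receiver, also analysed there.

## 2 Setting

**Definition 2.1** (Gaussian rainbow network). Let $h_0=\mathsf x\in\mathbb R^d$, and for $1\le\ell\le L$ let
$$u_\ell=A_\ell h_{\ell-1},\qquad h_\ell=\varphi_\ell(Z_\ell u_\ell)\in\mathbb R^p .$$
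The $Z_\ell$ are independent matrices with i.i.d. standard Gaussian entries. Each $A_\ell$ is a function of $Z_1,\dots,Z_{\ell-1}$ and has no more rows than columns.

Given the earlier layers, the rows of $W_\ell=Z_\ell A_\ell$ are i.i.d. $\mathcal N(0,C_\ell/p)$, where $C_\ell=pA_\ell^\top A_\ell$. This is the ensemble of [1] with equal hidden widths. Indeed, $A_\ell$ differs from $(C_\ell/p)^{1/2}$ by a partial isometry, which can be absorbed into $Z_\ell$. We write
$$r_\ell=\mathbf E_{\mathsf x}\|u_\ell\|^2,\qquad P_\ell=r_\ell^{-1}\,\mathbf E_{\mathsf x}u_\ell u_\ell^\top ,$$
with $P_\ell=0$ if $r_\ell=0$. Thus $r_\ell$ is the pre-activation variance, and $P_\ell$ describes how it is shared among directions.

**Assumption 2.2** (Activations). Each $\varphi_\ell$ is odd, Lipschitz and not linear. Moreover $\kappa_\ell:=\mathbf E N\varphi_\ell(N)\ne0$, where $N\sim\mathcal N(0,1)$.

Put $\kappa_\ell^*=(\mathbf E\varphi_\ell(N)^2-\kappa_\ell^2)^{1/2}$ and
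$$\nu_\ell=\Big(\frac{\kappa_\ell^*}{\kappa_\ell}\Big)^2,\quad \tau=\sum_{\ell}\nu_\ell,\quad w_\ell=\frac{\nu_\ell}\tau,\quad m_\ell=\frac{\nu_1+\dots+\nu_\ell}{\nu_\ell},\quad \chi=\sum_\ell\frac{w_\ell}{m_\ell}.$$
If all layers have the same activation, then $\tau=\nu L$ and $\chi\le(1+\log L)/L$.

**Assumption 2.3** (Data and labels). We have $\mathsf x\sim\mathcal N(0,I_d)$, and $p\to\infty$ with $d/p$ fixed. The label is $\theta_*^\top\varphi_*(\mathsf x)/\sqrt{p_*}$ plus independent centred noise of variance $\sigma^2$. The teacher map $\varphi_*:\mathbb R^d\to\mathbb R^{p_*}$ is deterministic, with $p_*\asymp p$, and $\Psi=\mathbf E\varphi_*\varphi_*^\top$ has bounded norm. The vector $\theta_*$ is uniform on the sphere of radius $\sqrt{p_*}$, independently of the weights.

The designer may therefore know $\varphi_*$, but not the task $\theta_*$. We call $\varphi_*(\mathsf x)=\mathsf x$ the *linear teacher*.

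**Definition 2.4** (Admissible networks). A sequence of rainbow networks of fixed depth is *admissible* if $\|C_\ell\|\lesssim1$ with probability tending to one, and $r_\ell\to1$ in probability, for every $\ell$.

Some normalisation of $r_\ell$ is needed, since tiny weights make a smooth activation linear. Any other positive limit of $r_\ell$ can be absorbed into $\varphi_\ell$.

**Definition 2.5** (Capacity). With $\Omega=\mathbf E_{\mathsf x}h_Lh_L^\top$ and $\Phi=\mathbf E_{\mathsf x}h_L\varphi_*^\top$, the *capacity* of the network is $\mathcal D=\operatorname{Tr}\Phi^\top\Omega^+\Phi$.

The best linear readout has test error $\sigma^2+(\operatorname{Tr}\Psi-\mathcal D)/p_*$ on average over $\theta_*$. For the linear teacher, $\mathcal D$ is the effective number of input directions that can still be read from the last layer.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $A^+$ for the pseudo-inverse. We set $\hat u=u/\|u\|$, with $\hat0$ a fixed unit vector. Constants in $\lesssim$ may depend on the activations and on the assumed bounds. We write $X\prec Y$ if $\mathbb P(|X|>p^\eta Y)\le p^{-D}$ for all $\eta,D>0$ and all large $p$.

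## 3 Capacity of rainbow networks

Let $\delta_*\in(0,1)$ solve $\delta_*^2=\tau(1-\delta_*)$, and set
$$b_*=\frac1{1-\delta_*}=1+\frac\tau{\delta_*},\qquad k_*=\frac p{b_*},\qquad v(\tau)=(1-\delta_*)e^{-\delta_*}.$$
The log-concave function $j(\delta)=\delta e^{-\delta}/(\delta+\tau)$ attains its maximum $v(\tau)$ at $\delta_*$. Define
$$G_\tau(b)=\begin{cases}v(\tau)\,b,&0\le b\le b_*,\\ e^{-\tau/(b-1)},&b\ge b_*.\end{cases}$$
This function is increasing and concave, and $G_\tau(b)\ge e^{-\tau/(b-1)}$ for all $b>1$.

Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $\Phi_0\Phi_0^\top$, where $\Phi_0=\mathbf E\,\mathsf x\varphi_*^\top$. Put
$$F=\max\Big\{\sum_{i\le d}\omega_iG_\tau(b_i):\ b_i\ge0,\ \sum_ib_i\le p\Big\}.\tag{1}$$
One can read $b_i$ as the number of neurons spent on direction $i$. Retaining a fraction $e^{-\delta}$ of a direction costs $1+\tau/\delta$ neurons: one to carry it, and $\tau/\delta$ to average out the non-linearity.

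**Theorem 3.1.** *Under Assumptions 2.2 and 2.3, the following hold at every fixed depth.*

*(a) Every admissible network satisfies $\mathcal D\le(1+3\chi)F+o_{\mathbb P}(p)$.*

*(b) For every $\eta>0$, some admissible network satisfies $\mathcal D\ge F-\eta p$ with probability tending to one.*

For the linear teacher with $d\ge k_*$ we have $F=p\,v(\tau)$, and
$$v(\tau)=1-2\sqrt\tau+O(\tau)\quad(\tau\to0),\qquad v(\tau)\sim\frac1{e\tau}\quad(\tau\to\infty).$$
In this case the optimal spectrum is essentially unique.

**Theorem 3.2** (Low rank is forced). *Consider the linear teacher and an admissible network with $\tau\ge1$. Let $\eta=(1-\mathcal D/(p\,v(\tau)))_+$. There are orthogonal projections $Q_\ell$ such that, for an absolute constant $K$,*
$$\sum_\ell w_\ell\,\|P_\ell-Q_\ell/k_*\|_1\le K(\eta+\chi)^{1/3}+o_{\mathbb P}(1).$$

The dependence on earlier weights is indispensable.

**Proposition 3.3** (Deterministic covariances). *Consider the linear teacher and an admissible network with deterministic $A_\ell$ and the same activation in all layers. Then*
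$$\frac{\mathcal D}p\le\min\Big\{\frac1{\nu(1+\nu)^{L-1}},\ \frac{2+\log_+^2(L/\nu)}{2L}\Big\}+o_{\mathbb P}(1).$$

**Remark 3.4** (Comparison). For a fixed activation, adaptation turns exponential decay into $1/(e\nu L)$. For tanh, $\nu\approx0.075$. At depth $200$ and $d=p$, the best network keeps between $2.3\%$ and $2.6\%$ of the input variance, while deterministic covariances keep less than $0.001\%$. For shaped activations with $\nu=\tau/L$, the best network keeps the fraction $v(\tau)>0$ as $L\to\infty$, while deterministic covariances keep a vanishing fraction.

### 3.1 Proof of Theorem 3.1

We describe the three steps here. Complete proofs are in Appendices A and B.

**Linearizing one layer.** Let $c_\ell=\langle\hat u_\ell(\mathsf x),\hat u_\ell(\mathsf x')\rangle$ for independent inputs $\mathsf x,\mathsf x'$. Define the *defect* $\epsilon$ of the network by
$$\epsilon_\ell=\mathbf E_{\mathsf x}(\|u_\ell\|-1)^2+p\,\mathbf E_{\mathsf x,\mathsf x'}c_\ell^6,\qquad\epsilon=\max_{\ell\le L}\mathbf E\min(1,\epsilon_\ell).$$
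Admissible networks have $\epsilon\to0$. When $\epsilon_\ell$ is small, the span of the neurons of layer $\ell$ in $L^2(\mathsf x)$ is close to that of a noisy linear layer.

**A potential for the control problem.** Let $\Pi_\ell$ be the projection in $L^2(\mathsf x)$ onto the span of the coordinates of $h_\ell$. For deterministic orthonormal functions $y_1,\dots,y_k$, let $R_\ell=(\langle y_i,\Pi_\ell y_j\rangle)_{i,j\le k}$. Tracking $\operatorname{Tr}R_\ell$ is not enough, because the designer can reinvest in whichever directions happened to survive best. We instead track a moment whose order decreases along the network. For equal activations it is $\frac\ell L\operatorname{Tr}R_\ell^{L/\ell}$. This gives the following bound.

**Proposition 3.5.** *Let $\mathsf x$ have any distribution with finite second moments, let $d\lesssim p$, and let $a\in[1,2]$. Consider any rainbow network satisfying Assumption 2.2. There are numbers $1>t_{1\ell}\ge t_{2\ell}\ge\dots\ge0$, determined by $P_\ell$ and $a$, with*
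$$\sum_i\Big(t_{i\ell}+\frac{a\tau}{m_\ell}\,\frac{t_{i\ell}}{1-t_{i\ell}}\Big)\le p+1,\tag{2}$$
*such that for every orthonormal family of size $k\lesssim p$,*
$$\operatorname{Tr}R_L^a\le\sum_\ell w_\ell\sum_{i\le k}t_{i\ell}^{m_\ell}+\mathrm{Err},\qquad\mathbf E|\mathrm{Err}|\lesssim Lp\,\epsilon^{1/4}.\tag{3}$$
*The implied constant does not depend on $L$ or on the covariances.*

**The optimal network.** Choose $k<p$ input coordinates and a positive diagonal matrix $S=\operatorname{diag}(s_1,\dots,s_k)$ of trace one. Set
$$u_1=S^{1/2}(\mathsf x_1,\dots,\mathsf x_k)^\top,\qquad A_{\ell+1}=\kappa_\ell^{-1}D_\ell Z_\ell^+,\qquad D_\ell=\Big(I+\frac{\nu_\ell}{p-k}S^{-1}\Big)^{-1/2}.\tag{4}$$
Each layer decodes its predecessor by least squares, restores the variances, and encodes again. When $S$ is scalar, $C_{\ell+1}$ is proportional to $(Z_\ell Z_\ell^\top)^+$.

## 4 Test error of the best rainbow network

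We now take the linear teacher, $\sigma^2>0$, and $n$ samples with $n/p$ fixed. The readout is ridge regression with a fixed $\lambda>0$, normalised as in [1], on the features $C_{L+1}^{1/2}h_L$. Here $C_{L+1}$ is one more bounded covariance, which may depend on all the weights. The choice $C_{L+1}=I$ gives ordinary ridge regression, and other choices give weighted penalties as in [21]. Let $\mathcal E$ be the test error, averaged over the training noise and including the test noise. Define
$$k(\delta)=\min\Big\{d,\frac{p\delta}{\delta+\tau}\Big\},\qquad
\mathcal E_*=\min_{\delta,t}\frac{1+\sigma^2-\frac{k(\delta)}d\,e^{-\delta}(2t-t^2)}{1-k(\delta)t^2/n},\tag{5}$$
where $\delta>0$, $0\le t\le1$ and $k(\delta)t^2<n$. Let $\Delta_*=1+\sigma^2-\mathcal E_*$ be the corresponding gain over the zero predictor.

**Theorem 4.1.** *Every admissible network and bounded readout covariance satisfy*
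$$1+\sigma^2-\mathcal E\le\big(1+3(1+\sigma^{-2})\chi\big)\Delta_*+o_{\mathbb P}(1).$$
*Some admissible network and bounded readout covariance satisfy $1+\sigma^2-\mathcal E\ge\Delta_*-o_{\mathbb P}(1)$.*

The proof is in Appendix C. For a fixed activation and $L\to\infty$, it gives
$$\Delta_*\sim\frac p{d\nu L}\,\max_{\delta>0}\frac{\delta e^{-2\delta}}{e^{-\delta}+(1+\sigma^2)d/n}.$$
The maximiser moves from $1/2$ to $1$ as $n/d$ goes from $0$ to $\infty$. So the rank of the optimal construction depends only mildly on the amount of data: it ranges from $p/(2\nu L)$ to $p/(\nu L)$.

## 5 Networks of growing depth

So far, the width has tended to infinity before the depth. The two can also grow together.

**Theorem 5.1.** *Take the linear teacher and the same bounded activation $\varphi$ in all layers, satisfying Assumption 2.2 and $|\mathbf EN^2\varphi'(N)|<|\mathbf E\varphi'(N)|$. Let $L\to\infty$ with $L\le p^{1/10}$. Every sequence of rainbow networks with $L^8\epsilon\to0$ satisfies*
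$$\mathbf E\,\mathcal D\le(1+o(1))\frac p{e\nu L}.$$
*The network (4) with $k=\lfloor p/(\nu L)\rfloor$ and $S=I/k$ satisfies $L^8\epsilon\to0$ and attains this bound.*

The condition on $\varphi$ makes the length of the signal stable. It holds for tanh, whose derivative is positive and strictly decreasing in $|x|$.

## 6 Concluding remarks

**Discrete codes.** The defect cannot be omitted from Proposition 3.5. Let $\mathsf x$ be uniform on the signed coordinate vectors of $\mathbb R^p$. Take $\varphi=\tanh$, $A_1=I$ and $A_{\ell+1}=\varphi(Z_\ell)^{-1}$, with $\varphi$ applied entrywise. Then $u_\ell=\mathsf x$ at every depth, so nothing is forgotten, and $\epsilon_\ell=1$. Hence a vanishing $\epsilon_\ell$ cannot be replaced by a bounded one.

**Limitations.** At finite depth our bounds differ by a factor $1+O(\chi)$, and we do not identify the exact optimum. The finite-sample result covers only the linear teacher. At growing depth, a small defect is a hypothesis of the upper bound, and we do not derive it from boundedness of the covariances. We leave open how much can be gained on Gaussian data when $P_\ell$ has an eigenvalue of order one.

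## Appendix A. Upper bounds

We use the Araki–Lieb–Thirring inequality [20]: for $A,B\succeq0$ and $q\ge1$,
$$\operatorname{Tr}(B^{1/2}AB^{1/2})^q\le\operatorname{Tr}A^qB^q.$$
We also use Mirsky's inequality: the $\ell^2$ (respectively $\ell^1$) distance between the ordered singular values of two operators is at most their Frobenius (respectively trace norm) distance.

### A.1 One layer

We identify a vector $f$ of functions with the operator $\xi\mapsto\xi^\top f$ into $L^2(\mathsf x)$, enlarging this Hilbert space if it is finite-dimensional. Let $H_\ell$, $U_\ell$ and $Y$ be the operators of $h_\ell$, $u_\ell/\sqrt{r_\ell}$ and $(y_1,\dots,y_k)$, with $U_\ell=0$ if $r_\ell=0$. Then $U_\ell^*U_\ell=P_\ell$ and $R_\ell=Y^*\Pi_\ell Y$.

In the next lemma we condition on $Z_1,\dots,Z_{\ell-1}$ and drop the index $\ell$, writing $\kappa_*$ for $\kappa_\ell^*$. Treating the higher Hermite components as nearly orthogonal noise is a standard idea; see [19].

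**Lemma A.1.** *There is an isometry $J$ from $\mathbb R^p$ into the orthogonal complement of $V=\operatorname{ran}U+\operatorname{ran}Y$ such that $H^\circ=\kappa UZ^\top+\kappa_*J$ satisfies*
$$\mathbf E_Z\|H-H^\circ\|_F^2\lesssim p\sqrt{\epsilon_\ell}\qquad\text{if }\epsilon_\ell<1.\tag{6}$$
*Let $\Pi^\circ$ project onto $\operatorname{ran}H^\circ$, and let $R^\circ=Y^*\Pi^\circ Y$. Then*
$$\mathbf E_Z\|R_\ell-R^\circ\|_1\lesssim p\min(1,\epsilon_\ell)^{1/4}.\tag{7}$$
*Moreover, for a matrix $M$ independent of $Z$ with $M^\top M\preceq R_{\ell-1}$,*
$$R^\circ=M^\top X(X+\nu)^{-1}M,\qquad X=P^{1/2}Z^\top ZP^{1/2}.\tag{8}$$

*Proof.* Suppose first that $\epsilon_\ell<1$. Let $\psi(x)=\varphi(x)-\kappa x$, let $z_i$ be the rows of $Z$, and let $\Xi$ be the operator of the functions $\xi_i=\psi(z_i^\top\hat u)$. Both $\mathbf E_{\mathsf x}\|u-\hat u\|^2$ and $\mathbf E_{\mathsf x}\|u-u/\sqrt r\|^2$ are at most $\epsilon_\ell$. Since $\varphi$ is Lipschitz,
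$$\mathbf E_Z\|H-\kappa UZ^\top-\Xi\|_F^2\lesssim p\epsilon_\ell.$$

The Hermite expansion of $\psi$ starts in degree at least three. Hence the kernel $\mathcal K(\mathsf x,\mathsf x')=\mathbf E_Z\xi_1(\mathsf x)\xi_1(\mathsf x')$ satisfies $|\mathcal K|\le\kappa_*^2|c_\ell|^3$, and $\|\mathcal K\|_F^2\le\kappa_*^4\epsilon_\ell/p$. Writing $\Pi_V$ for the projection onto $V$, we get
$$\mathbf E_Z\langle\xi_1,\xi_2\rangle^2=\|\mathcal K\|_F^2\lesssim\epsilon_\ell/p,\qquad
\mathbf E_Z\|\Pi_V\xi_1\|^2\le\sqrt{\dim V}\,\|\mathcal K\|_F\lesssim\sqrt{\epsilon_\ell}.$$
The variable $\|\xi_1\|^2$ has mean $\kappa_*^2$. Since $\psi^2$ is even, its variance is at most $\operatorname{Var}(\psi(N)^2)\,\mathbf Ec_\ell^2$. Now $\mathbf Ec_\ell^2=\|\mathbf E_{\mathsf x}\hat u\hat u^\top\|_F^2\gtrsim1/p$, so
$$p^{-2}\lesssim(\mathbf Ec_\ell^2)^2\lesssim p(\mathbf Ec_\ell^2)^3\le\epsilon_\ell.\tag{9}$$
Summing over entries gives $\mathbf E_Z\|\Xi^*\Xi-\kappa_*^2I\|_F^2\lesssim p\sqrt{\epsilon_\ell}$.

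Let $J$ be the polar factor of $(1-\Pi_V)\Xi$, extended to an isometry into $V^\perp$. By Mirsky's inequality,
$$\|\Xi-\kappa_*J\|_F\le2\|\Pi_V\Xi\|_F+\kappa_*^{-1}\|\Xi^*\Xi-\kappa_*^2I\|_F.$$
This proves (6).

All $p$ singular values of $H^\circ$ are at least $\kappa_*$, and $\operatorname{rank}\Pi_\ell\le p$. Therefore
$$\|\Pi_\ell-\Pi^\circ\|_F^2\le2\|(1-\Pi_\ell)\Pi^\circ\|_F^2\le2\kappa_*^{-2}\|H-H^\circ\|_F^2.$$
Together with $\|R_\ell-R^\circ\|_1\le\sqrt k\|\Pi_\ell-\Pi^\circ\|_F$, this gives (7). If $\epsilon_\ell\ge1$, then (7) is trivial for any $J$.

Finally, write $U=OP^{1/2}$ in polar form and put $M=O^*Y$. Since $OO^*\preceq\Pi_{\ell-1}$, we have $M^\top M\preceq R_{\ell-1}$. Formula (8) follows from $H^{\circ*}H^\circ=\kappa^2(ZPZ^\top+\nu)$ and $H^{\circ*}Y=\kappa ZP^{1/2}M$. ∎

**Admissible networks have $\epsilon\to0$.** With probability tending to one, $u_\ell$ is an odd, $O(p^{-1/2})$-Lipschitz function of $\mathsf x$, and $r_\ell=1+o(1)$. Gaussian concentration then gives
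$$\mathbf E_{\mathsf x}(\|u_\ell\|-1)^2=o(1),\qquad\mathbf E_{\mathsf x,\mathsf x'}\langle u_\ell(\mathsf x),\hat u_\ell(\mathsf x')\rangle^6=O(p^{-3}).$$
It also shows that $\|u_\ell\|<1/2$ has exponentially small probability over $\mathsf x$. Thus $\epsilon_\ell\to0$ in probability.

### A.2 The budget of a layer

**Lemma A.2.** *Let $P=\operatorname{diag}(s_i)\succeq0$ have trace at most one, let $\beta>0$, and let $X$ be as in (8). Then $\mathbf EX(X+\beta)^{-1}=\operatorname{diag}(t_i)$, where*
$$\beta\frac{t_i}{1-t_i}\le s_i\Big(p+1-\sum_jt_j\Big).\tag{10}$$
*In particular, $\sum_i\big(t_i+\beta t_i/(1-t_i)\big)\le p+1$.*

*Proof.* Changing the signs of the columns $\zeta_i$ of $Z$ shows that the expectation is diagonal. Put $B=ZPZ^\top+\beta$ and $B_i=B-s_i\zeta_i\zeta_i^\top$. By the Sherman–Morrison formula and Jensen's inequality,
$$t_i=\mathbf E\frac{s_i\zeta_i^\top B_i^{-1}\zeta_i}{1+s_i\zeta_i^\top B_i^{-1}\zeta_i}\le\frac{s_i\mathbf E\operatorname{Tr}B_i^{-1}}{1+s_i\mathbf E\operatorname{Tr}B_i^{-1}}.$$
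Interlacing gives $\beta\operatorname{Tr}B_i^{-1}\le\beta\operatorname{Tr}B^{-1}+1$. Also $\beta\,\mathbf E\operatorname{Tr}B^{-1}=p-\sum_jt_j$. This proves (10), and summing over $i$ proves the last claim. ∎

**Lemma A.3.** *If $m\ge1$, $0\le t<1$ and $b=t+\frac\tau m\frac t{1-t}$, then $t^m\le(1+3/m)G_\tau(b)$.*

*Proof.* Assume $t>0$ and let $\gamma=m/(m+1)$. Then $b/(\gamma t)\ge1+\tau/(\gamma m(1-t))$. Concavity and $G_\tau(0)=0$ give
$$G_\tau(b)\ge\gamma t\,G_\tau\Big(\frac b{\gamma t}\Big)\ge\gamma t\,e^{-\gamma m(1-t)}.$$
We have $\gamma m=m-1+\frac1{m+1}$, $e^{-(1-t)}\ge t$ and $e^{-1/(m+1)}\ge\gamma$. So the right side is at least $\gamma^2t^m$, and $\gamma^{-2}\le1+3/m$. ∎

### A.3 Proofs of Proposition 3.5 and Theorem 3.1(a)

*Proof of Proposition 3.5.* Put $\pi_\ell=w_1+\dots+w_\ell$ and $q_\ell=a/\pi_\ell\ge1$. Define
$$\mathcal V_\ell=\pi_\ell\operatorname{Tr}R_\ell^{q_\ell},\qquad\mathcal V_0=0,$$
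so that $\mathcal V_L=\operatorname{Tr}R_L^a$. Fix $\ell$, condition on the earlier layers, and write $q=q_\ell$. Let $t_{i\ell}$ be the numbers of Lemma A.2, in decreasing order and padded with zeros, for $P=P_\ell$ in its eigenbasis and $\beta=q\nu_\ell=a\tau/m_\ell$. They satisfy (2).

Bernoulli's inequality gives $(x/(x+\nu_\ell))^q\le x/(x+\beta)$ for $x\ge0$. By (8) and the Araki–Lieb–Thirring inequality,
$$\operatorname{Tr}(R^\circ)^q\le\operatorname{Tr}\big[(MM^\top)^qX(X+\beta)^{-1}\big].\tag{11}$$
Deleting a row of $Z$ changes $X(X+\beta)^{-1}$ by a matrix of rank and norm at most one, and $\|M\|\le1$. By the Efron–Stein inequality, the right side of (11) has conditional variance $O(p)$.

Since $M$ is chosen before $Z$ is drawn, the conditional mean of that side is $\operatorname{Tr}[(MM^\top)^q\,\mathbf EX(X+\beta)^{-1}]$. By von Neumann's trace inequality, this is at most $\sum_{i\le k}\mu_i^qt_{i\ell}$, where $\mu_1\ge\dots\ge\mu_k$ are the eigenvalues of $R_{\ell-1}$.

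For $\ell\ge2$, the weighted arithmetic–geometric mean inequality gives
$$\pi_\ell\,\mu^{q_\ell}t=\pi_\ell\,(\mu^{q_{\ell-1}})^{\pi_{\ell-1}/\pi_\ell}(t^{m_\ell})^{w_\ell/\pi_\ell}\le\pi_{\ell-1}\mu^{q_{\ell-1}}+w_\ell t^{m_\ell}.$$
For $\ell=1$, the left side is at most $w_1t^{m_1}$, because $\mu\le1$ and $m_1=1$.

The function $\mu\mapsto\pi_\ell\mu^{q_\ell}$ is $a$-Lipschitz on $[0,1]$, so replacing $R^\circ$ by $R_\ell$ costs at most $a\|R_\ell-R^\circ\|_1$. Using (7), we obtain
$$\mathcal V_\ell\le\mathcal V_{\ell-1}+w_\ell\sum_{i\le k}t_{i\ell}^{m_\ell}+\mathrm{Err}_\ell,\qquad\mathbf E|\mathrm{Err}_\ell|\lesssim p\epsilon^{1/4}+\sqrt p.$$
By (9), $\sqrt p\lesssim p\epsilon^{1/4}$. Summing over $\ell$ proves (3). ∎

*Proof of Theorem 3.1(a).* Let $Y_*$ be the operator of $\varphi_*$, so that $\mathcal D=\|\Pi_LY_*\|_F^2$. Apply Lemma A.1 to an orthonormal basis of the range of $(1-\Pi_0)Y_*$. Here $R_0=0$, and (8) gives $R^\circ\preceq R_{\ell-1}$ at each layer. Hence $\|\Pi_L(1-\Pi_0)Y_*\|_F^2=o_{\mathbb P}(p)$. After a rotation of the input coordinates,
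$$\mathcal D=\sum_{i\le d}\omega_i\|\Pi_L\mathsf x_i\|^2+o_{\mathbb P}(p).\tag{12}$$
Apply (3) with $a=1$ to $\mathsf x_1,\dots,\mathsf x_k$, multiply by $\omega_k-\omega_{k+1}$, and sum over $k\le d$, with $\omega_{d+1}=0$. The $t_{i\ell}$ do not depend on $k$, so
$$\mathcal D\le\sum_\ell w_\ell\sum_{i\le d}\omega_it_{i\ell}^{m_\ell}+o_{\mathbb P}(p).$$
By (2), Lemma A.3 and the concavity of $G_\tau$, the inner sum is at most $(1+3/m_\ell)(1+1/p)F$. ∎

For $y_i=\mathsf x_i$ with $i\le d$, and any $a\in[1,2]$, the same last step with $a\tau$ in place of $\tau$ gives
$$\operatorname{Tr}R_L^a\le(1+3\chi)\,d\,G_{a\tau}(p/d)+o_{\mathbb P}(p),\qquad d\,G_{a\tau}(p/d)=\max_{\delta>0}k(\delta)e^{-a\delta}.\tag{13}$$

### A.4 Proof of Theorem 3.2

All implied constants in this proof are absolute. Write $v=v(\tau)$, and set
$$\Sigma_\ell=\frac1{pv}\sum_it_{i\ell}^{m_\ell},\qquad\gamma_\ell=(1-\Sigma_\ell)_++\frac1{m_\ell}+\frac1p .$$
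Since $G_\tau(b)\le vb$, Lemma A.3 gives $\Sigma_\ell\le(1+3/m_\ell)(1+1/p)$. By (3), $\sum_\ell w_\ell\Sigma_\ell\ge1-\eta-o_{\mathbb P}(1)$. Hence $\sum_\ell w_\ell\gamma_\ell\le\eta+4\chi+o_{\mathbb P}(1)$.

By Jensen's inequality, it now suffices to find $Q_\ell$ with $\|P_\ell-Q_\ell/k_*\|_1\lesssim\gamma_\ell^{1/3}$. We drop $\ell$ and assume that $\gamma$ is small, since otherwise $Q=0$ works.

For $\tau\ge1$ we have $\delta_*\in[0.6,1]$, and $(\log j)''\le-5/36$ on $(0,2]$. So for an absolute $c_0>0$ and all $z>0$,
$$j(z)\le v\big(1-c_0\min\{1,(z-\delta_*)^2\}\big).$$
Let $b_i$ be the $i$-th summand in (2), and let $z_i=(m-1)(1-t_i)$. From $t_i^{m-1}\le e^{-z_i}$ we get $t_i^m\le\frac m{m-1}b_i\,j(z_i)$. Comparing with $\sum_it_i^m\ge(1-\gamma)pv$ and $\sum_ib_i\le p+1$ yields
$$\sum_ib_i=p(1+O(\gamma)),\qquad\sum_ib_i\min\{1,(z_i-\delta_*)^2\}\lesssim\gamma p.$$
Let $I=\{i:|z_i-\delta_*|\le\gamma^{1/3}\}$. Then $\sum_{i\notin I}b_i\lesssim\gamma^{1/3}p$. For $i\in I$,
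$$t_i=1-O(\gamma),\qquad b_i-t_i=(b_*-1)(1+O(\gamma^{1/3})).$$
It follows that $|I|=k_*(1+O(\gamma^{1/3}))$. As $k_*\le p/2$, also $p+1-\sum_jt_j\le(p-k_*)(1+O(\gamma^{1/3}))$.

Now use (10) and $p-k_*=k_*(b_*-1)$. The eigenvalue $s_i$ of $P$ associated with $t_i$ satisfies $s_i\ge(1-O(\gamma^{1/3}))/k_*$ for all $i\in I$. Since $\operatorname{Tr}P\le1$, the projection $Q$ onto these eigenvectors has the required property. ∎

### A.5 Proof of Proposition 3.3

Take $y_i=\mathsf x_i$ for $i\le d$. Since $A_{\ell+1}$ is deterministic, $\operatorname{Tr}(A_{\ell+1}Z_\ell P_\ell Z_\ell^\top A_{\ell+1}^\top)$ has conditional mean $\|A_{\ell+1}\|_F^2\operatorname{Tr}P_\ell$ and conditional variance $O(1/p)$. By (6),
$$r_{\ell+1}=(\kappa^2+\kappa_*^2)\|A_{\ell+1}\|_F^2+o_{\mathbb P}(1).$$
Thus $\kappa^2\|A_{\ell+1}\|_F^2\to(1+\nu)^{-1}$. Also $\|A_1\|_F^2=r_1\to1$.

Let $\Phi^\circ=H_L^{\circ*}Y$ and $\Phi^{\rm lin}=\kappa^LZ_LA_L\cdots Z_1A_1$. Iterating (6) gives $\|\Phi^\circ-\Phi^{\rm lin}\|_F=o_{\mathbb P}(\sqrt p)$. Moreover $H_L^{\circ*}H_L^\circ\succeq\Phi^\circ\Phi^{\circ\top}+\kappa_*^2$. By (7), Mirsky's inequality and $x/(1+x)\le\log(1+x)$,
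$$\mathcal D\le\log\det(I+B)+o_{\mathbb P}(p),\qquad B=\kappa_*^{-2}(\Phi^{\rm lin})^\top\Phi^{\rm lin}.$$

Let $e_i$ denote the $i$-th elementary symmetric polynomial of the eigenvalues. For deterministic $A$ and $M$, the Cauchy–Binet formula gives
$$\mathbf E\,e_i(M^\top Z^\top A^\top AZM)=i!\,e_i(A^\top A)\,e_i(M^\top M).$$
If $A$ has $p$ columns, Maclaurin's inequality gives $i!\,e_i(A^\top A)\le e^{-i(i-1)/(2p)}\|A\|_F^{2i}$. Apply this to $A_2,\dots,A_L$ and to $I_p$, and use $e_i(A_1^\top A_1)\le\|A_1\|_F^{2i}/i!$. With $\zeta=\nu^{-1}(1+\nu)^{1-L}$, we obtain
$$\mathbf E\,e_i(B)\le\frac{(p\zeta(1+o(1)))^i}{i!}\,e^{-Li(i-1)/(2p)}.$$
Since $\det(I+B)=\sum_{i\le p}e_i(B)$, Markov's inequality yields
$$\frac{\mathcal D}p\le\max_{0\le x\le1}\Big\{x\log\frac{e\zeta}x-\frac{Lx^2}2\Big\}+o_{\mathbb P}(1).$$
The term $x\log(e\zeta/x)$ is at most $\zeta$, and also at most $x\log_+(L/\nu)+1/L$. These give the two bounds. ∎

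## Appendix B. The optimal network

### B.1 Decoding one layer

Let $Z\in\mathbb R^{p\times k}$ be standard Gaussian, with $\sqrt p\le k\le(1-c_0)p$ for a fixed $c_0>0$. We use the standard facts that $\|Z\|/\sqrt p$ and $\sqrt p\|Z^+\|$ are bounded with high probability, and have bounded moments of each fixed order for large $p$.

Put $\alpha(\rho)=\mathbf EN\varphi(\rho N)$. For $u\in\mathbb R^k$, define the residual $f(u)=\varphi(Zu)-\alpha(\|u\|)Z\hat u$ and $g(u)=Z^+f(u)$. Then
$$Z^+\varphi(Zu)=\alpha(\|u\|)\,\hat u+g(u).\tag{14}$$

**Lemma B.1.** *Uniformly over deterministic $u,u',u''$ with norms in $[1/2,2]$, and symmetric $B$ with $\|B\|\le1$,*
$$\langle u'',g(u)\rangle\prec p^{-1/2},\qquad\langle g(u),g(u')\rangle=\frac k{p-k}\mathbf Ef_1(u)f_1(u')+O_\prec(p^{-1/2}),$$
$$\langle g(u),Bg(u)\rangle=\frac{\operatorname{Tr}B}{p-k}\mathbf Ef_1(u)^2+O_\prec(k^{-1/2}).$$

*Proof.* Rotate the three vectors into the first three coordinates, and split $Z=(Z_a,Z_b)$ accordingly. Then $f=f(u)$ and $f'=f(u')$ depend only on $Z_a$. Let $Q$ project onto the orthogonal complement of the columns of $Z_a$. The two blocks of the least-squares solution $g(u)$ are
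$$g_b=(QZ_b)^+Qf,\qquad g_a=Z_a^+f-Z_a^+Z_bg_b.$$
By the definition of $\alpha$, the vector $Z_a^\top f$ is a sum of $p$ independent, centred, sub-exponential terms. Hence $\|Z_a^+f\|\prec p^{-1/2}$, and $\langle Qf,Qf'\rangle=p\,\mathbf Ef_1f_1'+O_\prec(\sqrt p)$.

Given $Z_a$, the matrix $T=(QZ_bZ_b^\top Q)^+$ is rotation invariant on $\operatorname{ran}Q$, and $\|T\|\prec1/p$. Its trace is that of an inverse Wishart matrix whose $k-3$ diagonal entries each have law $1/\chi^2_{p-k+1}$. So $\operatorname{Tr}T=k/(p-k)+O_\prec(p^{-1/2})$. Concentration on the sphere and polarisation give
$$\langle g_b,g_b'\rangle=f^\top Tf'=\frac k{p-k}\mathbf Ef_1f_1'+O_\prec(p^{-1/2}).$$
Given $Z_a$, the Gaussian matrix $Z_a^+Z_b$ is independent of $g_b$, so $\|g_a\|\prec p^{-1/2}$. This proves the first two claims.

The law of $g(u)$ is invariant under rotations fixing $u$. The third claim therefore follows from the first two and concentration on the sphere. ∎

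### B.2 Proof of Theorem 3.1(b)

Consider (4) with $c_0p\le k\le(1-c_0)p$, $k\le d$ and $s_i\asymp1/p$. Its covariances are bounded with high probability. Define $u_{L+1}=A_{L+1}h_L$ by the same rule. We claim that for all bounded deterministic diagonal $B$ and all $\ell\le L+1$,
$$\langle u_\ell,Bu_\ell\rangle=\operatorname{Tr}BS+O_\prec(p^{-1/2}),\qquad\langle u_1,Bu_\ell\rangle=\operatorname{Tr}(BSD_1\cdots D_{\ell-1})+O_\prec(p^{-1/2}).\tag{15}$$
Here the probability is over both $\mathsf x$ and the weights.

For $\ell=1$, this is concentration of Gaussian quadratic forms. If it holds for $\ell$, then $\|u_\ell\|=1+O_\prec(p^{-1/2})$. By (14), $u_{\ell+1}=D_\ell(u_\ell+g(u_\ell)/\kappa_\ell)$ up to a vector of norm $O_\prec(p^{-1/2})$. The induction step follows from Lemma B.1 and the identity $D_\ell^2(S+\frac{\nu_\ell}{p-k})=S$.

Since $\|u_{\ell+1}\|\lesssim\|Z_\ell^+\|\|Z_\ell\|\|u_\ell\|$, the variables in (15) have bounded moments. The errors therefore tend to zero in $L^1$. In particular $r_\ell\to1$, and the network is admissible.

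Let $\gamma_i=(D_1\cdots D_L)_{ii}$, and predict $\mathsf x_i$ by $\gamma_iu_{L+1,i}/\sqrt{s_i}$. By (15),
$$\sum_{i\le k}\omega_i\|\Pi_L\mathsf x_i\|^2\ge\sum_{i\le k}\frac{\omega_i}{s_i}\mathbf E_{\mathsf x}\big[2\gamma_iu_{1,i}u_{L+1,i}-\gamma_i^2u_{L+1,i}^2\big]=\sum_{i\le k}\omega_i\gamma_i^2+o_{\mathbb P}(p),\tag{16}$$
and $\gamma_i^2\ge\exp\big(-\tau/((p-k)s_i)\big)$.

It remains to choose $k$ and $S$. Since $G_\tau$ is linear on $[0,b_*]$, problem (1) has a non-increasing maximiser with at most one $b_i$ in $(0,b_*)$. Discard that coordinate, and cap the others at a large constant $K$. This loses at most $\omega_1(1+p/K)$. The $k\le p/b_*$ remaining non-zero values lie in $[b_*,K]$.

If $\omega_1k\le\eta p/2$, then $F\le\eta p$ for large $K$ and $p$, and any admissible network works. Otherwise take $s_i=(b_i-1)/\sum_{j\le k}(b_j-1)$. Then $s_i\asymp1/p$ and $(p-k)s_i\ge b_i-1$, so $\gamma_i^2\ge G_\tau(b_i)$. Equations (12) and (16) finish the proof. ∎

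### B.3 Proof of Theorem 5.1

Proposition 3.5 and Lemma A.3 give
$$\mathbf E\mathcal D\le(1+3\chi)(p+1)v(\nu L)+O(Lp\epsilon^{1/4}).$$
Since $v(\tau)\le1/(e\tau)$, the upper bound follows.

For the construction, put $\beta=\nu k/(p-k)\sim1/L$ and $\rho_\ell=\|u_\ell\|$. We apply Lemma B.1 conditionally at each layer and take a union bound over layers. While $\rho_\ell$ is near one, (14) gives $\rho_{\ell+1}=\Lambda(\rho_\ell)+O_\prec(p^{-1/2})$, where
$$\Lambda(\rho)^2=\frac{\alpha(\rho)^2+\frac k{p-k}\big(\mathbf E\varphi(\rho N)^2-\alpha(\rho)^2\big)}{\kappa^2(1+\beta)}.$$
We have $\Lambda(1)=1$, and $\Lambda\to\alpha/\kappa$ in $C^1$ near one. Since $\alpha'(1)=\mathbf EN^2\varphi'(N)$, the hypothesis makes $\Lambda$ a uniform contraction on a fixed neighbourhood of one. As $\rho_1-1\prec k^{-1/2}$, we get $\max_\ell|\rho_\ell-1|\prec k^{-1/2}$.

Now take two inputs. The residuals are centred functions of Gaussians with correlation $c_\ell$, so $|\mathbf Ef_1f_1'|\le|c_\ell|(\mathbf Ef_1^2\,\mathbf Ef_1'^2)^{1/2}$. Lemma B.1 and the Cauchy–Schwarz inequality give
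$$|\langle u_{\ell+1},u_{\ell+1}'\rangle|\le|c_\ell|\,\Lambda(\rho_\ell)\Lambda(\rho_\ell')+O_\prec(p^{-1/2}).$$
Hence $|c_{\ell+1}|\le|c_\ell|+O_\prec(p^{-1/2})$. As $c_1\prec k^{-1/2}$, we get $\max_\ell|c_\ell|\prec Lp^{-1/2}$.

Because $\varphi$ is bounded, $\rho_{\ell+1}\lesssim\sqrt p\|Z_\ell^+\|$ has bounded moments, uniformly in $\ell$. The estimates therefore pass to expectations:
$$\epsilon\le p^{o(1)}\big(L/p+L^6/p^2\big).$$
For $L\le p^{1/10}$, this gives $L^8\epsilon\to0$.

Finally, (14) gives $\langle u_1,u_{\ell+1}\rangle=(1+\beta)^{-1/2}\langle u_1,u_\ell\rangle+O_\prec(k^{-1/2})$. Thus $\mathbf E\langle u_1,u_{L+1}\rangle\to e^{-1/2}$, while $\mathbf E\rho_{L+1}^2\to1$. Predicting $u_1$ by $e^{-1/2}u_{L+1}$ shows that $\mathbf E\mathcal D\ge(1-o(1))k/e$. ∎

## Appendix C. Ridge regression

We use [1, Theorem 3.1] in the following form. Take a centred feature map of $\mathsf x$ into $\mathbb R^p$ with bounded Lipschitz constant. In this appendix, $\Omega$ denotes its covariance and $\Phi$ its cross-covariance with $\mathsf x$. Define $z>0$ and $\Theta$ by
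$$\Theta=z\Omega(I+z\Omega)^{-1},\qquad p\lambda z+\operatorname{Tr}\Theta=n.$$
Then, for the linear teacher and fixed $\lambda>0$,
$$\mathcal E=\frac{1+\sigma^2-d^{-1}\theta_*^\top\Phi^\top\Omega^+(2\Theta-\Theta^2)\Phi\theta_*}{1-n^{-1}\operatorname{Tr}\Theta^2}+o_{\mathbb P}(1).$$
In the notation of [1], $z=nm(\lambda)/p$, and we have added the test noise. The result applies to our odd features conditionally on the weights.

The denominator is at least $p\lambda z/n\ge\lambda/(\lambda+\|\Omega\|)$, and the quadratic form in $\theta_*$ concentrates. Hence $\mathcal E=\bar{\mathcal E}+o_{\mathbb P}(1)$, where
$$\bar{\mathcal E}=\frac{1+\sigma^2-d^{-1}\operatorname{Tr}\tilde R(2\Theta-\Theta^2)}{1-n^{-1}\operatorname{Tr}\Theta^2},\qquad\tilde R=(\Omega^+)^{1/2}\Phi\Phi^\top(\Omega^+)^{1/2}.\tag{17}$$
The features lie in the span of $h_L$. So the ordered eigenvalues of $\tilde R$ are at most the eigenvalues $\mu_i$ of $R_L$, taken for $y_i=\mathsf x_i$ with $i\le d$.

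*Proof of Theorem 4.1.* Put $f_E(\mu)=\mu^2/(\mu+Ed/n)$.

**The optimum in (5).** The ratio in (5) is below $1+\sigma^2$ for small $t>0$. It blows up where the denominator vanishes, and has lower limit at least $1+\sigma^2$ as $\delta\to0$ or $\infty$. So it has a minimiser $(\delta_0,t_0)$. Clearing the denominator and optimising over $t$ gives
$$\Delta_*=\max_{\delta>0}\frac{k(\delta)}df_{\mathcal E_*}(e^{-\delta}),\qquad t_0=\frac{e^{-\delta_0}}{e^{-\delta_0}+\mathcal E_*d/n},\tag{18}$$
and the maximum is attained at $\delta_0$.

**Upper bound on the gain.** The function $\delta\mapsto\log f_{\mathcal E_*}(e^{-\delta})$ is concave. Its derivative at $\delta_0$ is $-a$, where $a=2-t_0\in(1,2)$. Therefore
$$f_{\mathcal E_*}(\mu)\le f_{\mathcal E_*}(e^{-\delta_0})\,e^{a\delta_0}\mu^a\qquad(0\le\mu\le1).$$
Since $\log k(\delta)$ is concave, the optimality condition for (18) shows that $\delta_0$ also maximises $k(\delta)e^{-a\delta}$. Now (13) gives
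$$\frac1d\sum_if_{\mathcal E_*}(\mu_i)\le(1+3\chi)\Delta_*+o_{\mathbb P}(1).\tag{19}$$

Completing the square in (17), we find
$$d(1+\sigma^2-\bar{\mathcal E})=\operatorname{Tr}\big[2\tilde R\Theta-(\tilde R+\bar{\mathcal E}d/n)\Theta^2\big]\le\sum_if_{\bar{\mathcal E}}(\mu_i).$$
This says that $\Gamma(\bar{\mathcal E})\le1$, where
$$\Gamma(E):=\frac{1+\sigma^2-d^{-1}\sum_if_E(\mu_i)}E=\frac{1+\sigma^2-d^{-1}\sum_i\mu_i}E+\frac1n\sum_i\frac{\mu_i}{\mu_i+Ed/n}.$$
If $\bar{\mathcal E}<\mathcal E_*$, the second expression and (19) give
$$\sigma^2\Big(\frac1{\bar{\mathcal E}}-\frac1{\mathcal E_*}\Big)\le\Gamma(\bar{\mathcal E})-\Gamma(\mathcal E_*)\le\frac{3\chi\Delta_*}{\mathcal E_*}+o_{\mathbb P}(1).$$
Since $\mathcal E_*\le1+\sigma^2$, we conclude that $\mathcal E_*-\bar{\mathcal E}\le3(1+\sigma^{-2})\chi\Delta_*+o_{\mathbb P}(1)$.

**Attainment.** Use (4) with $k=\lfloor k(\delta_0)\rfloor$ and $S=I/k$. By (16), $\sum_{i\le k}\|\Pi_L\mathsf x_i\|^2\ge ke^{-\delta_0}-o_{\mathbb P}(p)$. By (6), all but $o_{\mathbb P}(p)$ singular values of $H_L$ exceed $\kappa_L^*/2$.

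Project $\mathsf x_1,\dots,\mathsf x_k$ onto the span of the corresponding left singular vectors, and take an orthonormal basis of the span of these projections. This gives $k'\le k$ features of the form $Bh_L$, with $\|B\|\le2/\kappa_L^*$. For $C_{L+1}=sB^\top B$, the covariance $\Omega$ is $s$ times a projection $Q$ of rank $k'$, and $\operatorname{Tr}\tilde R\ge ke^{-\delta_0}-o_{\mathbb P}(p)$.

Equation (18) implies
$$1-\frac{k(\delta_0)t_0}n=\frac{1+\sigma^2-k(\delta_0)e^{-\delta_0}/d}{\mathcal E_*}\ge\frac{\sigma^2}{1+\sigma^2}.$$
Hence $s=p\lambda t_0/\big((1-t_0)(n-k't_0)\big)$ is positive and bounded. With this choice $\Theta=t_0Q$, and (17) gives $\bar{\mathcal E}\le\mathcal E_*+o_{\mathbb P}(1)$. ∎
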